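\documentclass{article}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\Lim}{\text{\pounds}}
\newcommand{\Ne}{{\rm N}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{convention}[theorem]{Convention}

\begin{document}
\title{Lagrange multipliers for perturbed objective functions\\ and perturbed constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
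\noindent We prove a multiplier theorem for near-minimizers of an imprecise objective function, with any standard number of variables and of imprecise equality and inequality constraints. The imprecisions are neutrices of Nonstandard Analysis and need not satisfy a stability condition. Approximate multipliers always exist. Exact multipliers exist unless a square submatrix of the matrix of gradients is resonant, an explicit condition on its minors; for equality constraints we obtain a necessary and sufficient criterion. The error terms in the Lagrange equations are optimal. The theorem of Tran and Van den Berg for two variables and one precise constraint is a special case.
\end{abstract}

\section{Introduction}

When the data of a constrained optimization problem are imprecise, the Lagrange equations can only hold up to an error, and one wishes to know how large this error is. Tran and Van den Berg \cite{TB} studied the question by means of neutrices, the convex subgroups of the nonstandard real line, and their cosets, the external numbers. They consider a point which minimizes an imprecise function $F$ up to a neutrix $L$, while the variables are determined up to neutrices $M_i$. Their Main Theorem \cite[Theorem 9.1]{TB} gives a multiplier in the case of two variables and one precise, differentiable equality constraint. Its proof needs that both partial derivatives of the constraint stay away from zero, and that the two neutrices $M_i$ match the slope of the constraint. The tolerance $L$ is prescribed by the derivatives and must be stable, which rules out the common situation of errors of order $\eps$ in the values and of order $\sqrt\eps$ in the variables.

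Our principal result (Theorem \ref{main}) treats $n$ variables and $m$ imprecise equality and inequality constraints $G_j$, without these restrictions. Let the external numbers $\varphi_i$ and $\gamma_{ji}$ be the components of the gradients of $F$ and $G_j$. The Lagrange equations take the form
\[
0\in\lambda_0(\varphi_i+L_{M_i})+\sum_{j=1}^m\lambda_j\gamma_{ji}\qquad(1\le i\le n),
\qquad\text{where}\quad L_{M_i}=\bigcup_{\delta>M_i}L/\delta .
\]
We show that they can always be solved approximately, that is, after replacing the neutrices by any intervals which strictly contain them. In classical analysis an exact solution would follow by compactness. For neutrices this step may fail, even for one non-singular polynomial constraint (Example \ref{exres}). We identify the obstruction, which we call \emph{resonance}, and prove that there is no other. For equality constraints exact multipliers exist if and only if no submatrix of order $m+1$ of the matrix of coefficients is resonant. With inequality constraints it suffices that no square submatrix is resonant. Resonance can be read off from the minors, and it requires two neutrices which are dual to each other, like the infinitesimals and the limited numbers. A converse (Theorem \ref{converse}) shows that the error terms cannot be reduced, and Corollary \ref{corTB} recovers the theorem of \cite{TB} under fewer hypotheses.

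Apart from \cite{TB}, the closest result known to us is the rule of Almeida and Torres \cite{AT}. It admits several variables and several equality constraints, for functions infinitely close to standard $C^1$ functions, and corresponds to the case in which every neutrix is the set of infinitesimals. When every neutrix is zero we find the Fritz John rule of Halkin \cite{Halkin74}. Resonance is impossible in both cases. Infinitesimal optimality for convex programs is discussed in \cite{Kut}.

The proof does not use implicit functions. Approximate multipliers come from a fixed point argument of the kind used by Halkin \cite{Halkin74,Halkin76} and Warga \cite{Warga}. The main work lies in the passage to exact multipliers. This is related to the study of the componentwise distance of a matrix to singularity \cite{Rohn,Rump} and of a conic system to ill-posedness \cite{Pena,Lewis}. There the size of a perturbation is measured by one real number, whereas here every entry tends to a neutrix of its own.

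Sections \ref{prelim}--\ref{grad} introduce the notation, the optimization problem and the gradients. Section \ref{fixed} contains the fixed point argument. In Section \ref{reson} we characterize resonance, and in Section \ref{exact} we derive exact multipliers from approximate ones. The Main Theorem, its converse and the examples are found in Section \ref{lagr}.

As in \cite{TB}, we work in Nelson's theory $IST$ \cite{Nelson}, with external sets in the sense of \cite{KR}. For background we refer to \cite{DB,VdB}.

\section{Preliminaries}\label{prelim}

\subsection{Neutrices and external numbers}

A convex subgroup of $(\R,+)$ is called a \emph{neutrix}. The basic examples are the infinitesimals $\oslash$ and the limited numbers $\Lim$. A limited number which is not infinitesimal is \emph{appreciable}, and $x^\circ$ is the standard part of a limited number, vector or matrix $x$. A coset $\alpha=a+A$ of a neutrix $A$ is an \emph{external number}. We put $\Ne(\alpha)=A$, and call $\alpha$ \emph{zeroless} if $0\notin\alpha$. The class of external numbers is written $\E$, and its operations are the Minkowski operations. The inequality $\alpha\ge\beta$ means that each element of $\alpha$ is at least as large as some element of $\beta$.

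All neutrices are assumed to be different from $\R$. For real $e$ we write $e>A$ if $e$ exceeds every element of $A$; then also $e/k>A$ for every standard $k\ge1$. Neutrices are totally ordered by inclusion, and the sum of two of them is the larger one. A neutrix which does not contain $1$ is included in $\oslash$.

We use three known facts \cite{DB,KB,VdB}.
\begin{enumerate}[(i)]
\item An internal property of all standard positive integers also holds for some unlimited integer (Cauchy's principle).
\item Every neutrix has the form $pI$, where $p>0$ is real and $I$ is a neutrix with $II=I$.
\item Every non-zero neutrix is either a \emph{halo}, i.e.\ an intersection of internal sets over the standard elements of a standard set, or a \emph{galaxy}, i.e.\ such a union. It cannot be both.
\end{enumerate}

\begin{definition}
Two non-zero neutrices $A,B$ are \emph{dual} if there is a real $p>0$ such that for all $x>0$
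\[
x\in A\iff p/x\notin B .
\]
\end{definition}

For instance, every non-zero multiple of $\oslash$ is dual to every non-zero multiple of $\Lim$. The complement of a halo is a galaxy and vice versa. So of two dual neutrices one is a halo and the other a galaxy.

\subsection{Vectors, matrices and neighborhoods}

All vectors and matrices have standard size. Absolute values, inequalities and membership are understood entry by entry, and $b_j$ is the $j$th row of a matrix $b$. For real matrices $b$ and $E\ge0$ we put
\[
[b\pm E]=\{A:|A-b|\le E\}.
\]
An \emph{external matrix} is a matrix $\A=(\alpha_{ji})$ of external numbers. We write it as $\A=b+N$, where $N=(N_{ji})$ is a matrix of neutrices. The real matrices belonging to $\A$ are its \emph{representatives}.

Let $M=M_1\times\dots\times M_n$ be a product of neutrices and $a\in\R^n$. An \emph{$M$-neighborhood} of $a$ is an internal set which contains a box $\{x:|x-a|\le\delta\}$ with $\delta>M$, that is, $\delta_i>M_i$ for all $i$.

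\section{Optimization problems with flexible constraints}

A \emph{flexible function} is a map from a subset of $\R^n$ to $\E$ whose graph is definable in $IST$ \cite{TB}. A real function $g$ with $g(x)\in G(x)$ for all $x$ is a \emph{representative} of the flexible function $G$. Let $F,G_1,\dots,G_m$ be flexible functions on an $M$-neighborhood $X$ of $a$, and let $0\le p\le m$. We consider the problem
\begin{equation}\label{prob}
\min F(x)\quad\text{subject to}\quad
\begin{cases}
0\in G_j(x)&(1\le j\le p),\\
G_j(x)\cap(-\infty,0]\ne\emptyset&(p<j\le m).
\end{cases}
\end{equation}
Its feasible set is denoted by $S$. For real-valued $G_j$ the constraints are ordinary equalities and inequalities.

\begin{definition}[\cite{TB}]
Let $L$ be a neutrix. The point $a\in S$ is an \emph{$M$-local $L$-minimizer} of \eqref{prob} if $F(x)\ge F(a)+L$ for all feasible $x$ in some $M$-neighborhood of $a$.
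\end{definition}

A tolerance $L$ for the values induces a tolerance for the slopes in the $i$th direction, namely
\begin{equation}\label{LM}
L_{M_i}=\bigcup_{\delta>M_i}L/\delta .
\end{equation}

\begin{convention}\label{conv}
If some $M_i$ is $\{0\}$, we assume that $L=\{0\}$.
\end{convention}

The convention only expresses that $L_{M_i}\ne\R$; note that $L_{M_i}\subseteq L/\mu$ whenever $0<\mu\in M_i$. Being a union of neutrices, $L_{M_i}$ is a neutrix.

\begin{remark}\label{stable}
In \cite{TB} the stability of $L$ for $M_i$ is used in the form $L/h\subseteq L$ for all $h\notin M_i$, and we give the word this meaning. (In the wording of Definition 5.2 of that paper the two neutrices are interchanged.) Thus stability says that $L_{M_i}\subseteq L$. We do not assume it.
\end{remark}

\section{Neutrix-gradients}\label{grad}

\begin{definition}\label{defgrad}
Let $Y\subseteq X$. An external row vector $\varphi=c+K$ is an \emph{$M$-gradient of $F$ at $a$ along $Y$} if for every real row vector $e>K$ there exists $\delta>M$ such that
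\begin{equation}\label{est}
|u-v-ch|\le e|h|\qquad\text{for all }u\in F(a+h),\ v\in F(a),
\end{equation}
whenever $|h|\le\delta$, $h\notin M$ and $a+h\in Y$. Here $e|h|=\sum_ie_i|h_i|$. If $Y=X$ we omit the words ``along $Y$''.
\end{definition}

The definition does not depend on the representative $c$, and an $M$-gradient remains one if its neutrices are enlarged. No estimate is required inside $a+M$. For $M=\{0\}^n$ and $K=0$ we obtain Fr\'echet differentiability at the single point $a$.

The two notions of differentiability used in \cite{TB} both yield $M$-gradients. The first concerns a flexible function of two variables with neutrix-partial derivatives $\varphi_1,\varphi_2\in\E$. It is \emph{strongly $M$-differentiable with respect to $x_1$} if
\begin{equation}\label{strong}
F(a+h)-F(a)-\varphi_1h_1-\varphi_2h_2=\theta_1(h)h_1+\theta_2(h)h_2,
\end{equation}
where $\theta_i$ has the mixed limit $\Ne(\varphi_i)$. This entails that for every $e_i>\Ne(\varphi_i)$ there is $\delta>M$ such that $|\theta_i(h)|<e_i$ for $|h|\le\delta$, $h_1\notin M_1$. The second concerns an internal differentiable function $g$ whose partial derivatives have \emph{inner limits} $\gamma_i\in\E$. This entails that for every $e_i>\Ne(\gamma_i)$ there is $\delta>M$ such that $|\partial_ig(a+h)-\gamma_i|<e_i$ for all $h$ with non-zero coordinates and $|h|\le\delta$.

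\begin{proposition}\label{compare}
\begin{enumerate}[(a)]
\item Let $F$ be strongly $M$-differentiable with respect to $x_1$. Then $(\varphi_1,\varphi_2)$ is an $M$-gradient of $F$ along every set $Y$ such that, within some $M$-neighborhood of $a$, the relations $a+h\in Y$ and $h_1\in M_1$ imply $h\in M$.
\item Let $g$ be internal and differentiable on $X$, and let its partial derivatives have inner limits $\gamma_i$. Then $(\gamma_1,\dots,\gamma_n)$ is an $M$-gradient of $g$, the estimate \eqref{est} also holds for $h\in M$, and $\partial_ig(a)\in\gamma_i$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) In such a neighborhood, $a+h\in Y$ and $h\notin M$ imply $h_1\notin M_1$. The number $u-v-ch$ belongs to the left-hand side of \eqref{strong}, so \eqref{est} follows from the bounds on $\theta_1,\theta_2$.

(b) Let $c_i\in\gamma_i$ and $e_i>\Ne(\gamma_i)$. The Mean Value Theorem on the segment from $a$ to $a+h$ gives \eqref{est} if $|h|\le\delta$ and $h$ has non-zero coordinates. By continuity it holds on the whole box. Letting $h$ tend to $0$ along the $i$th axis we get $|\partial_ig(a)-c_i|\le e_i$. Since $e_i>\Ne(\gamma_i)$ is arbitrary, $\partial_ig(a)\in\gamma_i$.
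\end{proof}

\section{Approximate multipliers}\label{fixed}

\begin{definition}\label{defmult}
Let $\A=b+N$ be an external matrix and $P$ a set of row indices. A real row vector $\lambda$ is \emph{admissible} if $\lambda\ne0$ and $\lambda_j\ge0$ for $j\in P$.
\begin{enumerate}[(a)]
\item For a real matrix $E\ge0$, an admissible $\lambda$ is an \emph{$E$-multiplier} of $b$ if $\lambda A=0$ for some $A\in[b\pm E]$.
\item The matrix $\A$ has \emph{approximate multipliers} if $b$ has an $E$-multiplier for every $E>N$.
\item An admissible $\lambda$ is an \emph{(exact) multiplier} of $\A$ if $0\in\sum_j\lambda_j\alpha_{ji}$ for every $i$, i.e.\ if $\lambda A=0$ for some representative $A$.
\end{enumerate}
\end{definition}

As $A$ runs through $[b\pm E]$, the vector $\lambda A$ runs through $[\lambda b\pm|\lambda|E]$. So the condition in (a) is the Oettli--Prager inequality $|\lambda b|\le|\lambda|E$ \cite{OP}. Property (b) does not depend on the representative, because $[b'\pm E/2]\subseteq[b\pm E]$ for $b,b'\in\A$ and $E>N$.

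The next lemma is internal. It is a variant of the multiplier rules for set-valued derivatives \cite{Halkin76,Warga}, arranged so that it only needs information on the boundary of a box.

\begin{lemma}\label{box}
Let $b$ and $E\ge0$ be real matrices with rows $0,\dots,m$ and $n$ columns, and let $P=\{0,p+1,\dots,m\}$. Put $q_j(h)=b_jh+E_j|h|$. Let $\Sigma$ be the boundary of a box $\{h:|h|\le\delta\}$ with $\delta>0$, and let $g=(g_1,\dots,g_p):\Sigma\to\R^p$ be continuous, with $|g_j(h)-b_jh|\le E_j|h|$. If $b$ has no $E$-multiplier, there exists $h\in\Sigma$ such that $g(h)=0$ and $q_j(h)<0$ for all $j\in P$.
\end{lemma}

\begin{proof}
Let $\mathcal U$ be the set of $p\times n$ matrices $A$ with $A_j\in[b_j\pm E_j]$ for $1\le j\le p$. Let $C$ be the convex hull of the boxes $[b_j\pm E_j]$, $j\in P$. Both sets are compact and convex. Since there is no $E$-multiplier, each $A\in\mathcal U$ has rank $p$, and its row space does not meet $C$. Hence the orthogonal projection $\Pi_A$ onto $\ker A$ depends continuously on $A$, and $0\notin\Pi_AC$.

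The point $z(A)$ of least norm in $\Pi_AC$ is therefore non-zero and continuous in $A$. For $y\in C$ it satisfies
\[
y\cdot z(A)=\Pi_Ay\cdot z(A)\ge\|z(A)\|^2>0 .
\]
Let $h(A)$ be the positive multiple of $-z(A)$ which lies on $\Sigma$. It is continuous in $A$, and $Ah(A)=0$. Since $q_j(h)$ is the maximum of $y\cdot h$ over $y\in[b_j\pm E_j]$, we have $q_j(h(A))<0$ for $j\in P$. If $p=0$ we are done.

Otherwise put $\Phi(A)=\{A'\in\mathcal U:A'h(A)=g(h(A))\}$. This set is convex, and it is non-empty by the estimate on $g$. The graph of $\Phi$ is closed. By Kakutani's theorem \cite{Kakutani} there exists $A$ with $A\in\Phi(A)$. Then $g(h(A))=Ah(A)=0$.
\end{proof}

\section{Resonant matrices}\label{reson}

\begin{definition}
A set of real square matrices is \emph{regular} if all its elements are non-singular. A square external matrix $\A=b+N$ is \emph{nearly singular} if $[b\pm E]$ contains a singular matrix for every $E>N$. It is \emph{resonant} if it is both regular and nearly singular.
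\end{definition}

These properties are not affected by multiplying rows or columns by non-zero real numbers. An external matrix whose determinant is zeroless is regular. The simplest resonant matrix is
\[
\begin{pmatrix}1&\oslash\\ \Lim&1\end{pmatrix}.
\]
Indeed, the product of an infinitesimal and a limited number is never $1$, while $e>\oslash$ and $e'>\Lim$ imply $ee'>1$.

A \emph{matching} is a set $\pi$ of positions of a matrix, no two of which share a row or a column. We write $U^\pi$ for the product of the entries of a matrix $U$ at these positions. For a square matrix $b$ we have the expansion
\begin{equation}\label{expand}
\det(b+U)=\sum_\pi d_\pi U^\pi .
\end{equation}
Here $d_\emptyset=\det b$, and $d_\pi$ is, up to sign, the minor of $b$ which is left after deleting the rows and columns of $\pi$. The empty minor is $1$.

\begin{lemma}\label{det}
Let $b$ and $E\ge0$ be real square matrices.
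\begin{enumerate}[(a)]
\item If $\sum_{\pi\ne\emptyset}|d_\pi|E^\pi<|d_\emptyset|$, then $[b\pm E]$ is regular.
\item If $[b\pm E]$ is regular, then $|d_\pi|E^\pi<|d_\emptyset|$ for every $\pi\ne\emptyset$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is immediate from \eqref{expand}. In (b) the determinant has constant sign on $[b\pm E]$. For a matrix $\sigma$ of signs let $D(\sigma)=\det(b_{ji}+\sigma_{ji}E_{ji})$. By \eqref{expand} the mean of $D(\sigma)$ over all $\sigma$ is $d_\emptyset$, and the mean of $\sigma^\pi D(\sigma)$ is $d_\pi E^\pi$. As $\sigma^\pi$ takes both values $\pm1$, the second mean is smaller in absolute value than the first.
\end{proof}

\begin{lemma}\label{product}
Let $k\ge1$ be standard, $N_1,\dots,N_k$ be neutrices and $w>0$. Assume that $w\notin N_1\cdots N_k$, and that $w\le e_1\cdots e_k$ whenever $e_s>N_s$ for all $s$. Then two of the neutrices are dual.
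\end{lemma}

\begin{proof}
No $N_s$ is zero, for otherwise $e_1\cdots e_k$ could be made arbitrarily small. After rescaling we may assume that $N_sN_s=N_s$ for all $s$. Put $T_s=\{t:\exp t\in N_s\}$ and $\tau=\log w$. By hypothesis,
\begin{equation}\label{nosum}
\tau\ne t_1+\dots+t_k\quad\text{if $t_s\in T_s$ for all $s$, and also if $t_s\notin T_s$ for all $s$;}
\end{equation}
for the second case note that $e_1>N_1$ implies $e_1/2>N_1$.

Each $T_s$ is a non-empty proper lower half-line with $T_s+T_s=T_s$, so $t\in T_s$ if and only if $2t\in T_s$. Call $s$ \emph{closed} if $0\in T_s$, and then put $H_s=\{t:|t|\in T_s\}$. Otherwise call $s$ \emph{open} and put $H_s=\{t:-|t|\notin T_s\}$. The set $H_s$ is convex, symmetric and stable under doubling, hence a neutrix. The half-line $T_s$ contains all $t<H_s$ and no $t>H_s$. It contains $H_s$ if $s$ is closed, and is disjoint from $H_s$ if $s$ is open. Consequently, if $s$ is closed, $s'$ is open and $H_s=H_{s'}$, then $t\in T_s\Leftrightarrow-t\notin T_{s'}$, and $N_s,N_{s'}$ are dual.

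Suppose that there is no such pair, and let $H=H_1$ be the largest of the $H_s$. If $\tau\notin H$, then $\tau/k$ belongs to all $T_s$ or to none, against \eqref{nosum}. So $\tau\in H$. If $H_s\ne H$, the group $H$ has elements both inside and outside $T_s$. If $H_s=H$, the index $s$ is of the same kind as the index $1$. Hence we can choose $t_2,\dots,t_k\in H$ such that $t_s\in T_s$ if and only if the index $1$ is closed. The same equivalence holds for $t_1=\tau-t_2-\dots-t_k\in H$. This contradicts \eqref{nosum}.
\end{proof}

\begin{proposition}\label{criterion}
Let $\A=b+N$ be a square external matrix.
\begin{enumerate}[(a)]
\item $\A$ is regular if and only if $d_\emptyset\notin d_\pi N^\pi$ for all $\pi\ne\emptyset$.
\item $\A$ is nearly singular if and only if there is $\pi\ne\emptyset$ such that $|d_\emptyset|\le|d_\pi|E^\pi$ for all $E>N$.
\item If $\A$ is resonant, it has two entries, in different rows and different columns, whose neutrices are dual.
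\end{enumerate}
\end{proposition}

\begin{proof}
(a) If $d_\emptyset$ lies in none of the neutrices $d_\pi N^\pi$, it does not lie in their sum, and $\A$ is regular by \eqref{expand}. If $d_\emptyset=d_\pi U^\pi$ with $U\in N$, then $[b\pm|U|]\subseteq\A$ is not regular, by Lemma \ref{det}(b).

(b) Sufficiency follows from Lemma \ref{det}(b). Suppose that for each $\pi\ne\emptyset$ some $E>N$ satisfies $|d_\pi|E^\pi<|d_\emptyset|$. Take the entrywise minimum of these matrices and divide it by the number of matchings. The result is still larger than $N$ and satisfies the condition of Lemma \ref{det}(a). So $\A$ is not nearly singular.

(c) Take $\pi$ as in (b). Then $d_\emptyset\ne0$, hence $d_\pi\ne0$. By (a) and (b), Lemma \ref{product} applies to $w=|d_\emptyset/d_\pi|$ and the neutrices at the positions of $\pi$.
\end{proof}

Resonance is also excluded by a condition on all rows but one, whatever the type of the neutrices.

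\begin{proposition}\label{uniform}
Let $\A$ be a square external matrix of order $r\ge2$, with rows $0,\dots,r-1$. Assume that every submatrix obtained by deleting row $0$ and one column is regular. Then $\A$ is not resonant.
\end{proposition}

\begin{proof}
Suppose that $\A=b+N$ is regular, and let $Z=b^{-1}$. Let $b^{(k)}$ be $b$ without row $0$ and column $k$. Then $Z_{k0}=\pm\det b^{(k)}/\det b\ne0$. After rescaling the columns we may assume that $Z_{k0}=1$ for all $k$. Then $\sum_ib_{li}=0$ for $l\ge1$, so for $j,l\ge1$
\[
\sum_{i\ne k}b_{li}(Z_{ij}-Z_{kj})=\sum_ib_{li}Z_{ij}-Z_{kj}\sum_ib_{li}=(bZ)_{lj}.
\]
Thus the inverse of $b^{(k)}$ has the entries $Z_{ij}-Z_{kj}$.

Adding $x$ to the entry $(j,i)$ of $b$ multiplies the determinant by $1+xZ_{ij}$. Since $\A$ is regular, the neutrix $Z_{ij}N_{ji}$ does not contain $1$, so $Z_{ij}N_{ji}\subseteq\oslash$. The same argument for $b^{(k)}$ gives $(Z_{ij}-Z_{kj})N_{ji}\subseteq\oslash$ for $j\ge1$, $i\ne k$, and this is trivial for $j=0$ or $i=k$. Hence $z_jN_{ji}\subseteq\oslash$ for all $i,j$, where $z_j=\max_k|Z_{kj}|>0$.

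It follows that $E_{ji}=1/(2r^2z_j)$ defines a matrix $E>N$. For $|U|\le E$ all entries of $ZU$ are at most $1/(2r)$ in absolute value, so $b+U=b({\rm Id}+ZU)$ is non-singular. Therefore $\A$ is not nearly singular.
\end{proof}

\section{From approximate to exact multipliers}\label{exact}

We now show that if there are approximate multipliers but no exact one, some submatrix is resonant. The idea is to let $E$ grow until the first $E$-multiplier appears, and to find a submatrix which becomes singular at the same order of magnitude. The following lemma locates this submatrix.

\begin{lemma}\label{balance}
Let $\beta$ and $e\ge0$ be real matrices with the same row sums and the same column sums, and let the entries of $e$ add up to $1$. Then $\beta$ has a non-singular square submatrix whose coefficients $d_\pi$ in \eqref{expand} have the following property: all ratios $|d_\pi|e^\pi/|d_\emptyset|$ are limited, and at least one of them with $\pi\ne\emptyset$ is appreciable.
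\end{lemma}

\begin{proof}
Let $J$ and $I$ be the sets of row and column indices, taken to be disjoint. The columns of $W=({\rm Id}\ \ \beta)$ are indexed by $J\cup I$. For a set $B$ of $|J|$ such indices, the minor $\det W_B$ equals, up to sign, the minor of $\beta$ with rows $J\setminus B$ and columns $I\cap B$. Every minor of $\beta$, including the empty one, arises in this way. Choose $B_0$ such that $\Delta=|\det W_{B_0}|$ is maximal, and put $T=W_{B_0}^{-1}W$. By Cramer's rule the entries of $T$ lie in $[-1,1]$. The standard matrix $T^\circ$ has rank $|J|$, and
\begin{equation}\label{basis}
B\text{ indexes a basis of columns of }T^\circ\iff|\det W_B|/\Delta\text{ is appreciable.}
\end{equation}

A \emph{circuit} is a minimal set of indices whose columns in $T^\circ$ are dependent. Being equal or lying in a common circuit is an equivalence relation on $J\cup I$ \cite[Chapter 4]{Oxley}; its classes are the \emph{components}. As each circuit lies in one component, a set is a basis if and only if it meets every component in a maximal independent subset. Also $\ker T^\circ$ is spanned by vectors supported on circuits. So a vector of $\ker T^\circ$ stays in $\ker T^\circ$ if its coordinates outside a given component are replaced by zero.

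Let $\rho_j$ and $\kappa_i$ be the common row and column sums of $\beta$ and $e$; they lie in $[0,1]$. The sum of the rows of $W$ is the limited vector $x=(\mathbf 1,\kappa)$. We have $x=x_{B_0}T$, so $x^\circ$ lies in the row space of $T^\circ$. The limited vector $y=(-\rho,\mathbf 1)$ satisfies $Wy=0$, so $y^\circ\in\ker T^\circ$. Hence $x^\circ$ is orthogonal to the restriction of $y^\circ$ to any component $C$, which means that
\begin{equation}\label{flow}
\sum_{j\in C\cap J}\rho_j^\circ=\sum_{i\in C\cap I}\kappa_i^\circ .
\end{equation}
Whenever $e_{ji}^\circ>0$, draw an arc of weight $e_{ji}^\circ$ from the component of $j$ to the component of $i$. The total weight is $1$, and by \eqref{flow} the weight leaving a component equals the weight entering it. So there is a directed cycle, possibly a loop. In other words, there are distinct components $C_1,\dots,C_k$, $k\ge1$, and indices $j_s\in C_s\cap J$, $i_s\in C_s\cap I$, such that $e$ is appreciable at all positions of the matching
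\[
\pi_0=\{(j_1,i_2),\dots,(j_{k-1},i_k),(j_k,i_1)\}.
\]

For each $s$ take a circuit through $i_s$ and $j_s$, remove $j_s$, and extend the rest to a maximal independent subset of $C_s$. This subset contains $i_s$ but not $j_s$, and it stays maximal independent if $i_s$ is replaced by $j_s$. Adding maximal independent subsets of the other components we get a basis $B$. Making all $k$ replacements we get a second basis $B'$.

The submatrix of $\beta$ with rows $J\setminus B$ and columns $I\cap B$ contains the positions of $\pi_0$, and it has $|d_\emptyset|=|\det W_B|$ and $|d_{\pi_0}|=|\det W_{B'}|$. By \eqref{basis} both are appreciable multiples of $\Delta$, so the ratio belonging to $\pi_0$ is appreciable. All ratios are limited, because $|d_\pi|\le\Delta$ and $e^\pi\le1$.
\end{proof}

\begin{theorem}\label{exchange}
Let $\A=b+N$ be an external matrix and $P$ any set of row indices. If $\A$ has approximate multipliers and no resonant square submatrix, it has an exact multiplier.
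\end{theorem}

\begin{proof}
Firstly, we fix the signs. One of the closed orthants compatible with $P$ contains an $E$-multiplier for every $E>N$. Indeed, otherwise each of these orthants fails for some $E>N$, and the entrywise minimum of these matrices admits no multiplier at all. After changing the sign of some rows, we may therefore assume that $P$ consists of all rows. Suppose that $\A$ has no exact multiplier.

Secondly, we determine a threshold. The number of square submatrices is standard, and none of them is resonant. So there are real matrices $D$ and $E$, with $0\le D\in N$ and $E>N$, such that for every square submatrix $\A'$
\begin{equation}\label{DE}
[b'\pm D']\text{ is regular}\ \Longrightarrow\ \A'\text{ is regular}\ \Longrightarrow\ [b'\pm E']\text{ is regular},
\end{equation}
where primes denote corresponding submatrices. To obtain the first implication, take $D$ so large that $[b'\pm D']$ contains a singular representative of each non-regular $\A'$. To obtain the second, take $E$ so small that it serves for each regular $\A'$.

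For every standard $k\ge1$ we have $kD\le E/k$, there is no $kD$-multiplier, and there is an $E/k$-multiplier. By Cauchy's principle this remains true for some unlimited $k=\omega$. Put $E(t)=(1-t)\omega D+tE/\omega$. Normalizing multipliers to have sum $1$, we see that the set of $t\in[0,1]$ for which there is an $E(t)$-multiplier is closed. It contains $1$ but not $0$. Let $t^*>0$ be its minimum, $V=E(t^*)$ and $\lambda\ge0$ a $V$-multiplier. All entries of $V$ are positive, and
\begin{equation}\label{between}
\omega D\le V\le E/\omega .
\end{equation}

For $t<t^*$ the convex hull of the boxes $[b_j\pm E(t)_j]$ does not contain $0$. By separation there is a unit vector $h$ with $bh\ge E(t)|h|$. Letting $t$ tend to $t^*$, we obtain by compactness a unit vector $h$ with $bh\ge V|h|$. Together with $|\lambda b|\le\lambda V$ this yields
\[
\lambda V|h|\le\lambda bh\le\lambda V|h| .
\]
Both inequalities are sums of termwise inequalities, over the rows and over the columns respectively. So for all $j$ and $i$
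\begin{equation}\label{slack}
\lambda_j(bh)_j=\lambda_j(V|h|)_j,\qquad(\lambda b)_ih_i=(\lambda V)_i|h_i| .
\end{equation}

Finally, let $s=\lambda V|h|>0$. On the rows with $\lambda_j\ne0$ and the columns with $h_i\ne0$ define
\[
\beta_{ji}=\lambda_jb_{ji}h_i/s,\qquad e_{ji}=\lambda_jV_{ji}|h_i|/s .
\]
By \eqref{slack}, Lemma \ref{balance} applies. The ratios in that lemma do not change under this scaling of rows and columns. Hence $b$ has a non-singular square submatrix $b'$ for which all ratios $|d_\pi|V^\pi/|d_\emptyset|$ are limited, while the ratio of some $\pi_0\ne\emptyset$ is appreciable. By \eqref{between}, $|d_\pi|D^\pi/|d_\emptyset|$ is infinitesimal for all $\pi\ne\emptyset$, and $|d_{\pi_0}|E^{\pi_0}/|d_\emptyset|$ is unlimited. By Lemma \ref{det}, $[b'\pm D']$ is regular and $[b'\pm E']$ is not. This contradicts \eqref{DE}.
\end{proof}

If the signs are free, only the submatrices of maximal order matter. This is a statement about row rank and minors, a subject studied for external matrices in \cite{TBmat}. Its analogue for interval matrices is false \cite{HHC}. The proof is modelled on Radon's proof of Helly's theorem.

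\begin{theorem}\label{helly}
Let $\A=b+N$ have $r$ rows, and let $P$ have at most one element. Then $\A$ has an exact multiplier if and only if none of its $r\times r$ submatrices is regular.
\end{theorem}

\begin{proof}
We may disregard $P$, because $\lambda$ can be replaced by $-\lambda$. Necessity is clear. We prove sufficiency by external induction on the number $n$ of columns, the case $n\le r$ being obvious.

Let $n>r$. For $1\le k\le r+1$ take a multiplier of the matrix $\A$ without its $k$th column. These $r+1$ vectors of $\R^r$ are dependent. So they have multiples $\mu^{(k)}$, not all zero, with $\sum_k\mu^{(k)}=0$. Put $\nu_j=\max_k|\mu_j^{(k)}|$ and $K_i=\sum_j\nu_jN_{ji}$. Then $(\mu^{(k)}b)_i\in K_i$ for $i\ne k$. Since $\mu^{(k)}=-\sum_{l\ne k}\mu^{(l)}$, this also holds for $i=k$.

For each $j$ with $\nu_j\ne0$ the polynomial $\sum_k(\mu^{(k)}_j/\nu_j)^\circ t^k$ is standard and non-zero. Choose a standard $t$ which is not a root of any of them, and put $\lambda=\sum_kt^k\mu^{(k)}$. Then $\lambda_j/\nu_j$ is appreciable whenever $\nu_j\ne0$. So $\lambda\ne0$ and $(\lambda b)_i\in K_i=\sum_j\lambda_jN_{ji}$ for all $i$.
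\end{proof}

\section{Lagrange multipliers}\label{lagr}

We return to problem \eqref{prob}. Let $\varphi=(\varphi_i)$ be an $M$-gradient of $F$ at $a$ along the feasible set $S$, and let $\gamma_j=(\gamma_{ji})$ be an $M$-gradient of $G_j$ at $a$. Put
\[
\Gamma=\begin{pmatrix}\gamma_{11}&\cdots&\gamma_{1n}\\ \vdots&&\vdots\\ \gamma_{m1}&\cdots&\gamma_{mn}\end{pmatrix},\qquad
\A=\begin{pmatrix}\varphi_1+L_{M_1}&\cdots&\varphi_n+L_{M_n}\\ \gamma_{11}&\cdots&\gamma_{1n}\\ \vdots&&\vdots\\ \gamma_{m1}&\cdots&\gamma_{mn}\end{pmatrix}.
\]
The rows of $\A$ are numbered $0,\dots,m$. We take $P=\{0,p+1,\dots,m\}$ for $\A$, and $P=\{p+1,\dots,m\}$ for $\Gamma$. Thus a multiplier of $\A$ is a real vector $(\lambda_0,\dots,\lambda_m)\ne0$, with $\lambda_0,\lambda_{p+1},\dots,\lambda_m\ge0$, such that
\begin{equation}\label{KKT}
\lambda_0\varphi_i+\sum_{j=1}^m\lambda_j\gamma_{ji}\ \subseteq\ \lambda_0\bigl(\Ne(\varphi_i)+L_{M_i}\bigr)+\sum_{j=1}^m\lambda_j\Ne(\gamma_{ji})\qquad(1\le i\le n).
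\end{equation}
An inequality constraint which is satisfied throughout an $M$-neighborhood of $a$ may be deleted from the problem before applying the theorem, and then receives the multiplier $0$.

\begin{theorem}[Main Theorem]\label{main}
Let $a$ be an $M$-local $L$-minimizer of \eqref{prob}, with gradients $\varphi$ and $\gamma_j$ as above. Assume that $G_1,\dots,G_p$ have internal continuous representatives on an $M$-neighborhood of $a$.
\begin{enumerate}[(a)]
\item The matrix $\A$ has approximate multipliers.
\item If no square submatrix of $\A$ is resonant, there is a multiplier satisfying \eqref{KKT}. This is the case if no two entries of $\A$ in different rows and different columns have dual neutrices; in particular if the non-zero neutrices of $\A$ are all halos or all galaxies, or if $\Gamma$ is real.
\item Let all constraints be equalities. Then there is a multiplier satisfying \eqref{KKT} if and only if no submatrix of $\A$ of order $m+1$ is resonant. If $1\le m\le n$ and all submatrices of $\Gamma$ of order $m$ are regular, there is always such a multiplier, with $\lambda_0=1$.
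\item If $\Gamma$ has no multiplier, every multiplier of $\A$ can be normalized to $\lambda_0=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Write $\A=b+N$, with $b_0\in\varphi$ and $b_j\in\gamma_j$, and let $E>N$. Then $E_{0i}/2$ exceeds both $\Ne(\varphi_i)$ and $L_{M_i}$. Let $g_1,\dots,g_p$ be the continuous representatives. Choose $\delta>M$ so small that on the box $|x-a|\le\delta$ the point $a$ is an $L$-minimizer, the $g_j$ are continuous, and \eqref{est} holds for $F$ along $S$ with $(c,e)=(b_0,E_0/2)$ and for each $G_j$ with $(c,e)=(b_j,E_j)$.

The boundary $\Sigma$ of the box $|h|\le\delta$ does not meet $M$. For $j\le p$ we have $0\in G_j(a)$, so $|g_j(a+h)-b_jh|\le E_j|h|$ on $\Sigma$. Suppose that there is no $E$-multiplier. By Lemma \ref{box} there is $h\in\Sigma$ with
\begin{equation}\label{descent}
g_j(a+h)=0\quad(1\le j\le p),\qquad b_jh+E_j|h|<0\quad(j\in P).
\end{equation}
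For $j>p$ there is $v\in G_j(a)$ with $v\le0$, and every $u\in G_j(a+h)$ satisfies $u\le v+b_jh+E_j|h|<0$. Hence $a+h\in S$.

Take $u\in F(a+h)$. By minimality there are $v\in F(a)$ and $\ell\in L$ with $u\ge v+\ell$. Therefore
\[
b_0h+\tfrac12E_0|h|\ge u-v\ge\ell .
\]
For some $i$ we have $|h_i|=\delta_i$. Since $|\ell|/\delta_i\in L_{M_i}$, it follows that $|\ell|<\frac12E_{0i}\delta_i\le\frac12E_0|h|$. So $b_0h+E_0|h|>0$, in contradiction with \eqref{descent}.

(b) The first assertion follows from (a) and Theorem \ref{exchange}. The others follow from Proposition \ref{criterion}(c).

(d) If $\lambda_0=0$, then $(\lambda_1,\dots,\lambda_m)$ is a multiplier of $\Gamma$. So $\lambda_0>0$, and we may divide by it.

(c) By (a) every submatrix of $\A$ of order $m+1$ is nearly singular. So it is regular if and only if it is resonant, and the equivalence follows from Theorem \ref{helly}. If all submatrices of $\Gamma$ of order $m$ are regular, Proposition \ref{uniform} excludes resonance in order $m+1$. In this case $\Gamma$ has no multiplier, so (d) applies.
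\end{proof}

The next theorem shows that every system of gradients allowed by \eqref{KKT} with $\lambda_0=1$ does occur at a near-minimizer.

\begin{theorem}\label{converse}
Let $M$, $L$ and external vectors $\varphi,\gamma_1,\dots,\gamma_m$ be given, such that $\A$ has a multiplier with $\lambda_0=1$. Then there are real linear functions $F,G_1,\dots,G_m$, with these vectors as $M$-gradients at $0$, for which $0$ is an $M$-local $L$-minimizer of \eqref{prob}.
\end{theorem}

\begin{proof}
There are representatives $c\in\varphi$ and $b_j\in\gamma_j$ such that $r=c+\sum_j\lambda_jb_j$ satisfies $r_i\in L_{M_i}$ for all $i$. Write $r_i=\ell_i/\delta_i$ with $\ell_i\in L$ and $\delta_i>M_i$. The functions $F(x)=cx$ and $G_j(x)=b_jx$ have the required gradients. If $x$ is feasible and $|x|\le\delta$, then
\[
F(x)=rx-\sum_j\lambda_jG_j(x)\ge rx\ge-\sum_i|\ell_i|,
\]
and the last number belongs to $L$.
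\end{proof}

Consequently, if $\Gamma$ has no multiplier and there is no resonance, the solvability of \eqref{KKT} is the strongest necessary condition which can be stated in terms of $M$, $L$ and the gradients. In particular $L_{M_i}$ cannot be replaced by a smaller neutrix: for every $r\in L_{M_i}$ the origin is an $M$-local $L$-minimizer of $F(x)=rx_i$.

We now specialize to the setting of \cite{TB}.

\begin{corollary}\label{corTB}
Let $n=2$ and let $F$ be strongly $M$-differentiable with respect to $x_1$ at $a$, with neutrix-partial derivatives $\varphi_1,\varphi_2$. Let $g$ be internal and differentiable. Assume that its partial derivatives have zeroless inner limits $\gamma_1,\gamma_2$, and that $\sigma=\gamma_1/\gamma_2$ satisfies $\sigma M_1\subseteq M_2$. If $a$ is an $M$-local $L$-minimizer of $F$ subject to $g=0$, there exists $\lambda\in\R$ such that
\[
\varphi_1-\lambda\,\partial_1g(a)\subseteq\Ne(\varphi_1)+\Ne(\sigma\varphi_2)+L_{M_1},\qquad
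\varphi_2-\lambda\,\partial_2g(a)=\Ne(\varphi_2).
\]
\end{corollary}

\begin{proof}
Put $b_i=\partial_ig(a)$. By Proposition \ref{compare}(b), $(\gamma_1,\gamma_2)$ is an $M$-gradient of $g$ and $b_i\in\gamma_i$. Taking $e_i=|b_i|/2$ there, we see that the feasible points $a+h$ of some $M$-neighborhood satisfy $|b_2h_2|\le3|b_1h_1|$. For these points $h_1\in M_1$ implies $h\in M$. By Proposition \ref{compare}(a), $(\varphi_1,\varphi_2)$ is an $M$-gradient of $F$ along $S$.

Theorem \ref{main}(c) gives a multiplier $(1,\lambda_1)$. So there are $u_i\in\varphi_i$, $r_i\in L_{M_i}$ and $b_i'\in\gamma_i$ with $u_i+r_i+\lambda_1b'_i=0$ for $i=1,2$. With $s=b'_1/b'_2\in\sigma$ we obtain $u_1-su_2=sr_2-r_1$. If $\delta>M_2$ then $\delta/|s|>M_1$, whence $sL_{M_2}\subseteq L_{M_1}$. Thus the external number $\varphi_1-\sigma\varphi_2$ meets $L_{M_1}$, and
\[
\varphi_1-\sigma\varphi_2\subseteq\Ne(\varphi_1)+\Ne(\sigma\varphi_2)+L_{M_1}.
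\]
Now $\lambda=u_2/b_2$ satisfies $\lambda b_1\in\sigma\varphi_2$ and $\lambda b_2\in\varphi_2$, which gives both assertions.
\end{proof}

\begin{remark}
The Main Theorem of \cite{TB} is the case in which $L=\Ne(\varphi_1)+\Ne(\sigma\varphi_2)$ and $L$ is stable for $M_1$. Then Convention \ref{conv} is automatic, and the first right-hand side equals $L$. The conditions on $\gamma_1,\gamma_2$ and $\sigma$ are those of the Implicit Function Theorem \cite[Theorem 8.1]{TB}, including its final clause, which is used in the proof of \cite[Theorem 9.1]{TB}. The further stability and continuity hypotheses of that theorem are not needed, nor is the condition $\Ne(F(a))\subseteq L$.
\end{remark}

Our first example has three variables, two imprecise constraints and a tolerance which is not stable.

\begin{example}
Let $\eps>0$ be infinitesimal, $K=\sqrt\eps\Lim$, $M=K\times K\times K$ and $L=\eps\Lim$. Then $L_K=\sqrt\eps\oslash$, which is not included in $L$. Take $p=1$, $m=2$ and
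\[
F(x)=-x_1-x_3+\eps\Lim,\qquad G_1(x)=x_1^2+x_2^2+x_3^2-1+\eps\Lim,\qquad G_2(x)=x_3+\eps\Lim .
\]
If $e>M$ and $h\notin M$, then $e|h|/2>\eps\Lim$. If moreover $|h_i|\le e_i/2$ for all $i$, then $\sum_ih_i^2\le e|h|/2$. So $(-1,0,-1)+M$, $2a+M$ and $(0,0,1)+M$ are $M$-gradients of the three functions at any point $a$. All neutrices of $\A$ equal $K$, and Theorem \ref{main}(b) applies.

Let $a\simeq(1,0,0)$ be an $M$-local $L$-minimizer, and normalize its multiplier by $\max_j|\lambda_j|=1$. Then \eqref{KKT} reads
\[
-\lambda_0+2\lambda_1a_1\in K,\qquad2\lambda_1a_2\in K,\qquad-\lambda_0+2\lambda_1a_3+\lambda_2\in K .
\]
Hence $\lambda\simeq(1,\frac12,1)$ and $a_2\in\sqrt\eps\Lim$. This is the exact range of $a_2$. Indeed, $F(x)\ge-1+\eps\Lim$ on the feasible set, and $F$ takes the value $-1+\eps\Lim$ at the feasible points $(\sqrt{1-t^2},t,0)$ with $t\in\sqrt\eps\Lim$.
\end{example}

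The second example shows that resonance occurs at minimizers, so that it cannot be left out of the Main Theorem.

\begin{example}\label{exres}
Let $M=\Lim\times\Lim$ and $L=\{0\}$. Minimize $F(x)=x_1+\sqrt[3]{x_2}$ subject to $g(x)=x_1^3+x_2=0$. As $F$ vanishes on the feasible set, the origin is a global minimizer.

If $h\notin M$, then $|h_1|+|h_2|$ is unlimited, so $\sqrt[3]{|h_2|}/(|h_1|+|h_2|)$ is infinitesimal. Hence $(1+\oslash,\oslash)$ is an $M$-gradient of $F$ at $0$. If $e_1>\Lim$, then $\sqrt{e_1}>\Lim$, and $|h_1|^3\le e_1|h_1|$ for $|h_1|\le\sqrt{e_1}$. Hence $(\Lim,1)$ is an $M$-gradient of $g$. We get
\[
\A=\begin{pmatrix}1+\oslash&\oslash\\ \Lim&1\end{pmatrix}.
\]
By Theorem \ref{main}(a) this matrix is nearly singular. But each of its representatives has a determinant infinitely close to $1$. So $\A$ is resonant and \eqref{KKT} has only the zero solution, although the constraint is a polynomial with $\partial_2g=1$ everywhere.
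\end{example}

\end{document}
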